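# The Angle in the Mirror: A Short Proof for Implicit Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a mask and weights jointly under time-varying weight decay induces a mirror flow with a moving potential. Jacobs & Burkholz (2025) introduced this description, together with convergence for quasi-convex losses and optimality in underdetermined regression. We give a short, self-contained proof of all three results. A hyperbolic angle reduces the dynamics to two equations, and convergence follows from one energy that is affine in its reference point. The proof needs neither the theory of Bregman functions nor the eventual monotonicity of the loss, which the original argument uses and which can fail. Two printed formulas are false as stated: the scale of the potential and the linear rate under the Polyak–Łojasiewicz inequality. We give counterexamples and prove corrected forms under the original hypotheses.

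## 1 Introduction

Large neural networks are expensive to store and evaluate, which motivates training methods that drive most weights to zero. One such method writes the parameters as a pointwise product $x=m\odot w$ and applies weight decay to both factors (Ziyin & Wang, 2023). Jacobs & Burkholz (2025) observed that the decay schedule steers the implicit bias of this method from $L_2$ towards $L_1$.

Their main result, stated in their Section 2 and proved in their Appendix B, has three parts. The product $x_t$ follows a time-dependent mirror flow. It converges if the loss is quasi-convex and the total weight decay is finite. In regression, its limit minimizes the final potential among all interpolators.

The difficulty lies in the second part. The classical argument for quasi-convex losses uses an accumulation point as the reference point of a Lyapunov function. This works because the loss decreases, so that the accumulation point lies in every sublevel set visited by the trajectory. Weight decay destroys this property: the loss can increase at arbitrarily late times.

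We avoid monotonicity of the loss altogether. Take an accumulation point of smallest loss. If it is a minimizer, its energy decreases anyway. Otherwise, the energy eventually decreases for each reference point of strictly smaller loss, and these points form a nonempty open set. The energy is affine in the reference point, so it then converges for every reference point.

Our **contributions** are:

- We prove the mirror flow, convergence and optimality theorems by elementary calculus (Appendix A). The only outside ingredient is the existence and continuation of ODE solutions.
- We cover every nonnegative integrable schedule and every quasi-convex loss allowed in the original statement, closing a gap in the original proof.
- We correct the scale of the potential and the convergence rate. For consistent least squares with nonzero targets, the loss converges linearly exactly when the remaining weight decay vanishes exponentially (Appendix B).

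### 1.1 Related work

**Time-dependent mirror flows.** Jacobs & Burkholz (2025) solve for $m_t$ and $w_t$, multiply the solutions and invert a quadratic equation. Their convergence proof uses a time-dependent Bregman divergence and a theorem of Li et al. (2022). Jacobs et al. (2025) treat more general parameterizations through the framework of Li et al. (2022), but their convergence and optimality theorems require the regularization to be switched off at a finite time. Moving potentials also arise from gradient noise (Pesme et al., 2021). Vega et al. (2026) study time-warped flows with a fixed potential and a convex loss.

**Implicit bias.** The passage to a difference of squares and the resulting $\sinh$ formula are standard for diagonal linear networks (Woodworth et al., 2020; Pesme et al., 2021). We use this change of variables with weight decay included. Our optimality proof is the usual orthogonality argument (Gunasekar et al., 2018), which Jacobs & Burkholz also use.

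**Convergence proofs.** Convergence under quasi-convexity is known for steepest descent (Kiwiel & Murty, 1996), Hessian Riemannian flows (Alvarez et al., 2004), and gradient and heavy ball systems (Goudou & Munier, 2009). Comparing the trajectory with points of smaller loss comes from this literature, and identifying accumulation points through a convergent energy goes back to Opial (1967). Up to normalization, our energy is a Fenchel coupling (Mertikopoulos & Staudigl, 2018), and it is the auxiliary function $W_t$ of Jacobs & Burkholz in dual coordinates. The affine extension has a Euclidean counterpart: if the distances from a sequence to the points of a set converge, the same holds on its affine hull (Arakcheev & Bauschke, 2025, Proposition 2.8). We combine these ideas to remove the monotonicity step.

## 2 Following the implicit bias with a hyperbolic angle

**Structure of the exposition.** We state the three theorems in their original order and point out each departure from the printed version. Appendix A contains the complete proofs, and Appendix B the counterexamples. Products, quotients and scalar functions of vectors act coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

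**Optimization problem.** Let $f\in C^1(\mathbb R^n)$, and let $\alpha_t\ge0$ be locally integrable. The gradient flow of $f(m\odot w)+\alpha_t(\|m\|^2+\|w\|^2)$ is

$$
\dot m_t=-\nabla f(x_t)\odot w_t-2\alpha_t m_t,\qquad
\dot w_t=-\nabla f(x_t)\odot m_t-2\alpha_t w_t,\qquad x_t=m_t\odot w_t. \tag{1}
$$

Solutions are locally absolutely continuous, and differential relations hold almost everywhere. If $\nabla f$ is locally Lipschitz, standard ODE theory gives a unique maximal solution, which is global if it is bounded.

Throughout, we assume $|w_{0,i}|<m_{0,i}$ for all $i$. Thus $u_0=(m_0+w_0)/\sqrt2$ and $v_0=(m_0-w_0)/\sqrt2$ have positive entries.

**Dynamic regularization.** Each pair $(m_{t,i},w_{t,i})$ lies on a hyperbola $m^2-w^2=2a_{t,i}$. Weight decay changes only the scale $a_t$, and the loss changes only the hyperbolic angle $\theta_t$. This separation is the mirror flow.

**Theorem 2.1.** *Define $a_t=u_0\odot v_0\,\exp\big(-4\int_0^t\alpha_s\,ds\big)$ and*

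$$
R_a(x)=\frac12\sum_{i=1}^n\left(x_i\operatorname{arcsinh}\frac{x_i}{a_i}-\sqrt{x_i^2+a_i^2}-x_i\log\frac{u_{0,i}}{v_{0,i}}\right).
$$

*Every solution of (1) satisfies*

$$
\frac{d}{dt}\nabla R_{a_t}(x_t)=-\nabla f(x_t),\qquad x_0=m_0\odot w_0 .
$$

**Proof.** See Appendix A. The sum and difference of the equations in (1) give $x_t=a_t\odot\sinh\theta_t$ with $\dot\theta_t=-2\nabla f(x_t)$.

**Remark 2.1.** The printed scale is $2u_0\odot v_0\exp(-2\int_0^t\alpha_s\,ds)$. Eq. (1), which is the flow in the original paper, forces both changes of constant (Example B.1).

**Convergence.** A function is quasi-convex if its sublevel sets are convex. It satisfies the Polyak–Łojasiewicz (PL) inequality with constant $\lambda>0$ if $\|\nabla f(x)\|^2\ge\lambda(f(x)-\min f)$ for all $x$. For an integrable schedule, write

$$
\tau_t=\int_t^\infty\alpha_s\,ds,\qquad a_\infty=\lim_{t\to\infty}a_t,\qquad
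A_\infty=2\min_i a_{\infty,i}=\min_i\,(m_{0,i}^2-w_{0,i}^2)\,e^{-4\tau_0}>0 .
$$

**Theorem 2.2.** *Let $f$ be quasi-convex with a locally Lipschitz gradient and at least one minimizer, and let $\int_0^\infty\alpha_s\,ds<\infty$.*

1. *The flow exists for all $t\ge0$, and $x_t$ converges to a critical point $x^*$ of $f$.*
2. *If $f$ is convex or satisfies the PL inequality, then $x^*$ minimizes $f$.*
3. *In the PL case, with $C=4\sup_t\|\nabla f(x_t)\|<\infty$,*

$$
f(x_t)-f(x^*)\le B_t\,e^{-\lambda A_\infty t},\qquad
B_t=f(x_0)-f(x^*)+C\|x^*\|\int_0^t\alpha_s\,e^{\lambda A_\infty s}\,ds. \tag{2}
$$

**Proof.** See Appendix A. We show that a) the angle is bounded, b) the energy of a lowest accumulation point converges, and c) this forces the angle to converge. Step d) derives the rate.

**Remark 2.2.** The printed theorem has a constant in place of $B_t$, and $e^{-2\tau_0}$ in place of $e^{-4\tau_0}$. We do not prove that bound, because it is false. Integrability of $\alpha$ does not imply any linear rate (Proposition B.1), and our exponent cannot be increased in general (Example B.2).

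Eq. (2) gives the linear rate $\lambda A_\infty$ whenever $B_t$ is bounded, for example if the weight decay is eventually switched off. It gives some linear rate whenever $\tau_t$ decays exponentially, since splitting the integral at $t/2$ yields

$$
\int_0^t\alpha_s\,e^{-\lambda A_\infty(t-s)}\,ds\le\tau_0\,e^{-\lambda A_\infty t/2}+\tau_{t/2}. \tag{3}
$$

**Optimality.** In regression the angle moves only along the row space of the data matrix $Z\in\mathbb R^{d\times n}$. This identifies the limit.

**Theorem 2.3.** *Under the assumptions of Theorem 2.2, let $f(x)=\tilde f(Zx-Y)$. Then $x^*$ is the unique minimizer of $R_{a_\infty}$ on $\{x:Zx=Zx^*\}$. In particular, if $f$ is convex or satisfies the PL inequality, and its minimizers solve $Zx=Y$, then*

$$
x^*=\operatorname*{argmin}_{Zx=Y}R_{a_\infty}(x).
$$

**Proof.** See Appendix A. The vector $\nabla R_{a_\infty}(x^*)$ is orthogonal to $\ker Z$.

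**Remark 2.3.** That minimizers solve $Zx=Y$ is the interpolation assumption implicit in the original setting of underdetermined regression. Without it, the limit need not be feasible.

## 3 Discussion

Weight decay shrinks a scale, while the loss moves an angle. The convergence argument uses only that the scale decreases to a positive limit. It therefore applies to schedules that are discontinuous, never switched off, or do not tend to zero pointwise. The final potential depends on the schedule only through its total $\tau_0$, whereas the speed of convergence also depends on its tail $\tau_t$. As in the original work, these guarantees concern continuous time.

## A Proof of the main result

Write $g_t=\nabla f(x_t)$.

**Proof of Theorem 2.1.** By (1), the vectors $u_t=(m_t+w_t)/\sqrt2$ and $v_t=(m_t-w_t)/\sqrt2$ satisfy

$$
\dot u_t=(-g_t-2\alpha_t)\odot u_t,\qquad \dot v_t=(g_t-2\alpha_t)\odot v_t .
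$$

Each coordinate solves a scalar linear equation, so it stays positive. Adding the logarithmic derivatives gives $u_t\odot v_t=a_t$. Subtracting them, with $\theta_t=\log(u_t/v_t)$, gives the first of the two identities

$$
\dot\theta_t=-2g_t,\qquad x_t=\tfrac12(u_t^2-v_t^2)=a_t\odot\sinh\theta_t . \tag{4}
$$

Since $\nabla R_a(x)=\frac12(\operatorname{arcsinh}(x/a)-\theta_0)$, we obtain $\nabla R_{a_t}(x_t)=\frac12(\theta_t-\theta_0)$. Its derivative is $-g_t$. $\square$

**Proof of Theorem 2.2.** For $z\in\mathbb R^n$, define the energy

$$
E_t(z)=\sum_{i=1}^n a_{t,i}\cosh\theta_{t,i}-z^\top\theta_t .
$$

It satisfies

$$
\frac{d}{dt}E_t(z)\le 2g_t^\top(z-x_t)\le0\qquad\text{whenever } f(z)\le f(x_t). \tag{5}
$$

The first inequality follows from (4) and $\dot a_t\le0$. The second holds because quasi-convexity gives $f\le f(x_t)$ on the segment from $x_t$ to $z$.

*a) The angle is bounded.* For a minimizer $p$, Eq. (5) gives

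$$
\sum_i\big(a_{\infty,i}\cosh\theta_{t,i}-p_i\theta_{t,i}\big)\le E_t(p)\le E_0(p).
$$

As $a_{\infty,i}>0$ and $\cosh$ grows superlinearly, $\theta_t$ is bounded. So is $m_t^2+w_t^2=u_t^2+v_t^2=2a_t\odot\cosh\theta_t$. Hence the flow is global, and $E_t(z)$ is bounded in $t$ for every $z$.

*b) The energy of a lowest accumulation point converges.* Choose $t_k\to\infty$ such that $f(x_{t_k})\to\liminf_{t\to\infty}f(x_t)$ and $\theta_{t_k}$ has a limit $\theta^*$. Set $x^*=a_\infty\odot\sinh\theta^*$, so that $f(x^*)=\liminf_{t\to\infty}f(x_t)$.

If $x^*$ is a minimizer, $E_t(x^*)$ is nonincreasing by (5), and hence converges. Otherwise, $U=\{z:f(z)<f(x^*)\}$ is open and nonempty. Each $z\in U$ satisfies $f(z)\le f(x_t)$ for all large $t$, so $E_t(z)$ converges by (5). Now $E_t$ is affine in $z$, and every point of $\mathbb R^n$ is an affine combination of points of $U$. Thus $E_t(x^*)$ converges in this case too.

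*c) The angle converges.* The function

$$
\Phi(\theta)=\sum_i\big(a_{\infty,i}\cosh\theta_i-x_i^*\theta_i\big)
$$

is strictly convex and has $\nabla\Phi(\theta^*)=0$, so $\theta^*$ is its unique minimizer. By b), every accumulation point $\theta'$ of $\theta_t$ satisfies $\Phi(\theta')=\lim_tE_t(x^*)=\Phi(\theta^*)$. Therefore $\theta_t\to\theta^*$ and $x_t\to x^*$. Moreover,

$$
2\nabla f(x^*)=\lim_{t\to\infty}\int_t^{t+1}2g_s\,ds=\lim_{t\to\infty}(\theta_t-\theta_{t+1})=0 .
$$

This proves part 1. Part 2 follows because convexity and the PL inequality each make every critical point a minimizer.

*d) The rate.* Eq. (1) gives

$$
\dot x_t=-(m_t^2+w_t^2)\odot g_t-4\alpha_tx_t, \tag{6}
$$

and every entry of $m_t^2+w_t^2=2a_t\odot\cosh\theta_t$ is at least $A_\infty$. Since $x^*$ is a minimizer, (5) gives $-g_t^\top x_t\le-g_t^\top x^*\le\|g_t\|\|x^*\|$. Thus $h_t=f(x_t)-f(x^*)$ satisfies

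$$
\dot h_t\le-A_\infty\|g_t\|^2-4\alpha_t\,g_t^\top x_t\le-\lambda A_\infty h_t+C\|x^*\|\alpha_t .
$$

Multiplying by $e^{\lambda A_\infty t}$ and integrating yields (2). $\square$

**Proof of Theorem 2.3.** The loss is constant along $\ker Z$, so $g_t\perp\ker Z$. By (4), $\nabla R_{a_\infty}(x^*)=\frac12(\theta^*-\theta_0)$ is orthogonal to $\ker Z$ as well. The function $R_{a_\infty}$ is strictly convex because $\operatorname{arcsinh}$ is strictly increasing. Hence, for $x\ne x^*$ with $Zx=Zx^*$,

$$
R_{a_\infty}(x)>R_{a_\infty}(x^*)+\nabla R_{a_\infty}(x^*)^\top(x-x^*)=R_{a_\infty}(x^*).
$$

Under the additional assumptions, $x^*$ minimizes $f$ by Theorem 2.2, so $Zx^*=Y$. $\square$

### A.1 Discussion of the proof

The table lists what replaces each step of the original argument.

| Step | Jacobs & Burkholz (2025) | Appendix A |
|---|---|---|
| Mirror flow | Explicit solutions, product identities, a quadratic equation | Sum and difference of two logarithms |
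| Boundedness | Bregman divergence, its majorant $W_t$, the derivative of $R_a$ in $a$, a theorem of Li et al. | Growth of $\cosh$ |
| Convergence | Eventual monotonicity of the loss, which fails in Example B.3 | The energy is affine in $z$ |
| Criticality | Long-time averages of the gradient | $\theta_t-\theta_{t+1}\to0$ |
| Convex case | A second Lyapunov estimate and averaging | Critical points are minimizers |

The differential inequality in step d) is the original one, up to constants. Its forcing term is additive, so integration produces $B_t$ rather than a constant factor.

## B Remarks on the printed statements

Nothing in this appendix is needed for the proofs above.

**Proposition B.1.** *Let $f(x)=\frac12\|Zx-Y\|^2$, where $Y\ne0$ lies in the range of $Z$, and let $\alpha\ge0$ be integrable. Then $f(x_t)$ decays exponentially if and only if $\tau_t$ does.*

**Proof.** The loss is convex and satisfies the PL inequality with $\lambda=2\sigma^2$, where $\sigma$ is the smallest nonzero singular value of $Z$. Sufficiency follows from (2) and (3).

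Conversely, suppose $Zx_t-Y=O(e^{-\gamma t})$ for some $\gamma>0$. Then $\dot\theta_t=-2Z^\top(Zx_t-Y)=O(e^{-\gamma t})$, so $\theta_t=\theta^*+O(e^{-\gamma t})$. Since $a_t=e^{4\tau_t}a_\infty$, Eq. (4) gives $x_t=e^{4\tau_t}x^*+O(e^{-\gamma t})$. Applying $Z$ and using $Zx^*=Y$ yields $(e^{4\tau_t}-1)Y=O(e^{-\gamma t})$. Hence $\tau_t=O(e^{-\gamma t})$. $\square$

In particular, $f(x)=\frac12(x-1)^2$ and $\alpha_t=(1+t)^{-2}$ satisfy every hypothesis of the printed convergence theorem, but the loss does not converge at any linear rate.

The remaining examples have $n=1$.

**Example B.1 (the scale).** Take $f\equiv0$, $\alpha\equiv1$ and $w_0\ne0$. Then $x_t=x_0e^{-4t}$. The mirror flow equation requires $x_t/a_t$ to be constant, which forces the factor $4$ in the exponent.

Next take $f(x)=x$, $\alpha\equiv0$ and $(m_0,w_0)=(1,0)$. Then $x_0=0$ and $\dot x_0=-1$, so the mirror flow equation at $t=0$ reads $-1/(2a_0)=-1$. This forces $a_0=\frac12=u_0v_0$.

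**Example B.2 (the exponent).** Take $f(x)=\frac12x^2$, so that $\lambda=2$, with $w_0\ne0$ and any integrable schedule. Then $\dot\theta_t=-2a_t\sinh\theta_t$. The angle never vanishes, by uniqueness, and tends to $0$ by Theorem 2.2. Therefore $\frac{d}{dt}\log|\theta_t|\to-2a_\infty=-A_\infty$, and

$$
\lim_{t\to\infty}\frac1t\log f(x_t)=-\lambda A_\infty .
$$

The exponent in (2) is attained, and the larger printed exponent fails whenever $\tau_0>0$.

**Example B.3 (the loss need not eventually decrease).** Take $f(x)=\frac12(x-1)^2$ and $0<x_0<1$. Eq. (6) becomes

$$
\dot x_t=(m_t^2+w_t^2)(1-x_t)-4\alpha_tx_t,
$$

so $x_t$ stays in $(0,1)$. We build the schedule in rounds $k=1,2,\dots$. In round $k$, first keep $\alpha=0$ up to a time at which

$$
(m_t^2+w_t^2)(1-x_t)<4\cdot2^{-k}x_t .
$$

Such a time exists: if $\alpha$ stayed zero, Appendix A would give $x_t\to1$ with $m_t,w_t$ bounded. Then set $\alpha=2^{-k}$ for one unit of time. The resulting schedule is integrable and tends to zero, and $\nabla f(x_t)$ never vanishes. Nevertheless, the loss strictly increases at the start of every pulse.
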